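# Clipping Only the Shared Layers Can Make Private Federated Multi-task Learning Diverge on Realizable Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Private personalized training often clips and perturbs the gradient of the shared layers, while each client updates its own head by plain gradient descent. The convergence analysis of this scheme by Wu, Chen and Wang omits the clipping. We determine what can be guaranteed once it is included, for smooth convex clients with a common minimizer.

We construct one least-squares problem, with a strongly convex global objective, on which the shared parameters diverge at linear speed, almost surely and from every starting point. This holds for every clipping threshold $C$, positive noise level, synchronization interval and number of sampled clients, at all sufficiently small constant step sizes.

Suppose instead that every client's loss is $c$-strongly convex and $L$-smooth. Then the noiseless method with full participation, one local step and step size at most $1/L$ has limiting shared-parameter error at most $\sqrt{L/c}\,C/c$. For large $L/c$, this is tight up to an absolute constant. Scaling the head gradient by the same clipping factor removes both failures and keeps the composition privacy bound. The constants in our constructions are very large and are not optimized.

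## 1 Introduction

Federated learning trains a model on data that stay with their owners. Because the owners' tasks differ, the model is often split into shared layers and a personal head. Only the shared layers are communicated, so it is natural to apply the privacy mechanism to them alone.

Wu, Chen and Wang [1] study this design under the name DPFedMTL. Their privacy analysis assumes that shared gradients are clipped. Their convergence bounds, for nonconvex, convex and strongly convex objectives, concern the update without clipping. The obvious improvement would be a convergence bound for the clipped algorithm, since that is the algorithm which is private.

Clipping is known to cause bias when clients disagree about the optimum. Personal heads are meant to absorb such disagreement, so we consider the case where they absorb all of it: one shared parameter is optimal for every client. Without heads, clipping then causes no bias on smooth convex losses.

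With heads the situation changes. A head lags behind a moving shared parameter, the lag creates new disagreement, and clipping can turn that disagreement into further motion. Our contributions are the following.

- **Divergence.** On a fixed realizable least-squares problem with a strongly convex objective, clipped DPFedMTL diverges at all sufficiently small step sizes. Its speed is within a constant factor of the largest that clipping allows. With noise this happens almost surely from every start, and without noise it happens with high probability from an open set (Theorem 5.1).
- **A tight error radius.** If every client is strongly convex, we determine the worst-case limiting error for large condition number $\kappa=L/c$. For realizable problems with no noise, full participation and one local step, it is $\Theta(\sqrt\kappa\,C/c)$ (Theorem 5.2). It grows with the threshold and does not shrink with the step size.
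- **A repair.** Applying the clipping factor to the head as well restores convergence on realizable smooth convex problems, up to a noise term proportional to the step size (Theorem 5.3).

## 2 Background and Related Work

**Personalization.** Shared layers with private heads appear in [2], and convergence without clipping is analyzed in [3, 4]. Bietti et al. [5], like [1], clip only the shared gradient. Their utility analysis takes the threshold to be a bound on that gradient, so clipping is inactive.

**Bias of clipping.** Chen, Wu and Hong [6] and Zhang et al. [7] give examples in which clipping moves the stationary points. Koloskova, Hendrikx and Stich [8] prove tight bounds on this bias in terms of the gradient variance. Further examples of non-convergence appear in [9, 10]. These examples rely on gradients that do not vanish at the optimum, or on a nonconvex client. Ours have neither feature, and Theorem 5.3 shows that they need heads. We know of no earlier divergence example or tight radius for shared-only clipping on realizable convex problems.

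**Techniques.** Song, Steinke, Thakkar and Thakurta [11] observed that clipped gradients need not form a gradient field. Lemma 5.1 pushes this observation to an almost pure rotation. The divergence proof uses the classical method of instability functions, due to Chetaev, with a martingale estimate. Theorem 5.3 adapts the usual distance argument for clipped descent, as in [8].

## 3 Federated Multi-task Learning with Clipping

### 3.1 Setup

Client $i\in\{1,\dots,M\}$ has a loss $f_i(w_i,u)$, where $w_i$ is its head and $u\in\mathbb R^d$ is shared. The global objective is $f=\frac1M\sum_i f_i$. A client may have no head; giving it a decoupled head with loss $\frac12\|w_i\|^2$ changes nothing below. All vector norms are Euclidean.

### 3.2 The Algorithm

We use the following form of Algorithm 1 of [1]. In round $t$ the server draws a uniformly random set $I_t$ of $K$ clients. Each $i\in I_t$ sets $u_i=u^t$ and repeats the following step $H$ times:

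$$
g=\nabla_u f_i(w_i,u_i),\qquad h=\nabla_w f_i(w_i,u_i),\qquad \gamma=\min\{1,C/\|g\|\},
$$
$$
u_i\leftarrow u_i-\eta(\gamma g+n),\qquad w_i\leftarrow w_i-\eta h. \tag{S}
$$

Here $n\sim\mathcal N(0,4C^2\sigma^2I_d)$ is fresh noise, and we write $\operatorname{clip}(g)=\gamma g$. The server sets $u^{t+1}=\frac1K\sum_{i\in I_t}u_i$. The heads of the other clients do not change.

We call (S) *shared-only clipping*. In *joint clipping*, the head update is replaced by

$$
w_i\leftarrow w_i-\eta\gamma h. \tag{J}
$$

## 4 Privacy Analysis

The two rules have the same guarantee under composition. We state it in Gaussian differential privacy (GDP), without amplification by sampling.

**Lemma 4.1 (Privacy of both rules).** *For $\sigma>0$, under (S) or (J), the messages of $T$ rounds are $(\sqrt{TH}/\sigma)$-GDP with respect to replacing one client's loss.*

*Proof.* Condition on the sampled sets and the other clients' noise. The messages are then a function of the affected client's noisy gradients, of which there are at most $TH$. Given the earlier ones, the client's state is determined under either loss. The next noisy gradient is therefore Gaussian with standard deviation $2C\sigma$, and its two possible means are at distance at most $2C$. Such a step is $(1/\sigma)$-GDP, and $k$ adaptive steps are $(\sqrt k/\sigma)$-GDP [12]. ∎

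## 5 Convergence Analysis

### 5.1 Rotation from Clipping

Write points of $\mathbb R^3$ as $(x,y)$ with $x\in\mathbb R^2$, and identify $x$ with the *planar* vector $(x,0)$. Let $J$ be the counterclockwise quarter turn of the plane. A hat denotes normalization: $\hat x=x/\|x\|$.

**Lemma 5.1 (Quarter turns).** *For every $\varepsilon>0$ there are $\rho\in(0,1]$ and positive definite $3\times3$ matrices $A_1,\dots,A_n$ and $B_1,\dots,B_n$ such that, for every planar $x\ne0$,*

$$
\Big\|\frac1n\sum_k\widehat{A_kx}-\rho J\hat x\Big\|\le\varepsilon\rho,
\qquad
\Big\|\frac1n\sum_k\widehat{B_kx}+\rho J\hat x\Big\|\le\varepsilon\rho .
$$

*Each list is invariant under conjugation by $(x,y)\mapsto(x,-y)$.*

*Proof.* Let $\tau=\varepsilon/3$ and

$$
A^\pm=\begin{pmatrix}\tau&1&0\\1&2/\tau&\pm N\\0&\pm N&1+\tau N^2\end{pmatrix}.
$$

The leading minors are $\tau,1,1$, so both matrices are positive definite. Let $S$ be their upper left $2\times2$ block. For planar $x$, the average of $\widehat{A^+x}$ and $\widehat{A^-x}$ is the planar vector $Sx/(\|Sx\|^2+N^2x_2^2)^{1/2}$.

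Conjugate the pair by all rotations of the plane and average. Identifying the plane with $\mathbb C$, we obtain the field $\zeta\hat x$, where

$$
\zeta=\frac1{2\pi}\int_0^{2\pi}e^{-i\phi}S(e^{i\phi})\,m_N(\phi)\,d\phi,
\qquad
m_N(\phi)=\big(\|S(e^{i\phi})\|^2+N^2\sin^2\phi\big)^{-1/2}.
$$

Put $\rho=\frac1{2\pi}\int m_N$, which tends to $0$ as $N\to\infty$. The functions $Nm_N$ increase to $1/|\sin\phi|$, which is nonintegrable exactly at $0$ and $\pi$. Hence the probability density $m_N/(2\pi\rho)$ concentrates at these two points of the circle. At both of them $e^{-i\phi}S(e^{i\phi})=\tau+i$, so $\zeta/\rho\to\tau+i$.

Fix $N$ with $\rho\le1$ and $|\zeta/\rho-i|\le2\varepsilon/3$. By uniform continuity, sufficiently many equally spaced rotations approximate the average within $\varepsilon\rho/3$, uniformly in $\hat x$. This gives the $A_k$. Conjugating them by $\operatorname{diag}(1,-1,1)$ gives the $B_k$. ∎

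Multiplying the matrices by positive constants preserves the lemma.

Both of our constructions use two quarter turns. One group of clients turns its pull toward the optimum into circular motion. The heads of a second group trail behind this motion and pull backward along the circle. The second quarter turn points that pull outward.

### 5.2 Convergence and Divergence Results

We use two assumptions throughout.

**Assumption 5.1 (Smooth convex clients).** Each $f_i$ is jointly convex and has an $L$-Lipschitz gradient.

**Assumption 5.2 (Realizability).** There are $u^*,w_1^*,\dots,w_M^*$ such that $(w_i^*,u^*)$ minimizes $f_i$ for every $i$.

We translate this minimizer to the origin and write $f_i^*=f_i(0)$. A standard inequality for smooth convex functions then gives, for $\theta=(w_i,u)$,

$$
\langle\nabla f_i(\theta),\theta\rangle\ge f_i(\theta)-f_i^*+\frac1{2L}\|\nabla f_i(\theta)\|^2. \tag{1}
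$$

#### 5.2.1 Sufficient Growth Property

We choose the constants of the divergent instance in the following order.

1. Take matrices $B_k$ and a number $\rho_1$ from Lemma 5.1 with $\varepsilon=1/4$. Choose $\delta\in(0,1/2)$ so that $\|\widehat{B_ke'}-\widehat{B_ke}\|\le\rho_1/4$ whenever $\|e\|=1$ and $\|e'-e\|\le\delta$.
2. Take matrices $A_k$ and a number $\rho_0$ from a second application, with $\varepsilon=\delta\rho_1/320$.
3. Choose a rational $p\in(0,1/4)$ such that $\nu=(1/4-p)\rho_0$ satisfies $\delta\nu/40\le p\le\delta\nu/20$. In particular, $p\le1/160$.
4. Rescale the $B_k$ so that $B_k\succeq(2/\nu)I$.

The shared parameter is $u=(x,y)\in\mathbb R^3$. There are three groups of clients.

| Group | Fraction of clients | Loss |
|---|---|---|
| anchors | $3/4$ | $\frac12y^2$ |
| drivers | $1/4-p$ | $\frac12\lVert A_k^{1/2}u\rVert^2$ |
| personalized | $p$ | $\frac12\lVert w_i-B_k^{1/2}u\rVert^2$, with $w_i\in\mathbb R^3$ |

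Choose $M$ so that the groups have integer sizes and use their matrices equally often. Every loss is a least-squares loss that vanishes at the origin. The quadratic form $f$ vanishes only there, so it is strongly convex.

Dividing all iterates by $C$ gives a run with threshold $1$ on the same instance. We therefore take $C=1$.

For a personalized client define the *lag* $z_i=u-B_k^{-1/2}w_i$. Its shared gradient is $B_kz_i$, and one head step moves $B_k^{-1/2}w_i$ a fraction $\eta$ of the way to $u_i$. Thus $X=(u,z)$, with $z=(z_i)_i$, is a Markov chain over rounds. Put $q=K/M$ and define the mean field

$$
v=-\frac1M\sum_i\operatorname{clip}(\nabla_uf_i),\qquad F(X)=\big(v,\ (v-qz_i)_i\big).
$$

**Lemma 5.2 (Sufficient growth).** *Let $a=p\rho_1/32$. For each $K$ there are constants $R\ge1$ and $\lambda>0$, and a smooth function $V$ with bounded Hessian, such that*

$$
\|x\|-O(1+|y|+\|z\|^2)\le V(X)\le\max\{\|x\|,1\},\qquad \|\nabla V(X)\|=O(1+\|z\|),
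$$

*and*

$$
\langle\nabla V(X),F(X)\rangle\ge4a+\lambda\|z\|^2\quad\text{whenever }\|x\|\ge R.
$$

*Proof.* Let $\omega(x)=-\nu J\hat x$ for $\|x\|\ge1$, extended smoothly to the plane, and put $e_i=qz_i-\omega(x)$. Split $v=v^{A}+v^{D}+v^{P}$ by group. At every state,

$$
v^A=(0,0,-\tfrac34\operatorname{clip}(y)),\qquad\|v^D\|\le\tfrac14-p,\qquad\|v^P\|\le p.
$$

Take $R\ge M/p$ large, and assume $\|x\|\ge R$ in all derivative estimates below. If $|y|\le1$, every driver is clipped and $\hat u$ is close to $\hat x$. Lemma 5.1 and continuity give

$$
\|v^D-\omega\|\le\nu\delta\rho_1/160\le p\rho_1/4\qquad\text{if }|y|\le1. \tag{2}
$$

If $\|e_i\|\le20p$, then $qz_i/\nu$ is within $\delta$ of $-J\hat x$. Also $\|z_i\|\ge\nu/2$, so client $i$ is clipped. Since $J(-J\hat x)=\hat x$, the choice of $\delta$ gives

$$
\|v^P-p\rho_1\hat x\|\le p\rho_1/2\qquad\text{if all }\|e_i\|\le20p. \tag{3}
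$$

Let $\varphi$ be smooth, with $\varphi=0$ on $[0,1]$, $0\le\varphi'\le1$, and $\varphi'=1$ on $[2,\infty)$. Let $V_0(x)$ be smooth, equal to $\|x\|$ outside the unit disc and with values in $[0,1]$ inside it. Set

$$
V_1=\sum_i\varphi\Big(\frac{\|e_i\|}{10p}\Big),\qquad V_2=\varphi\Big(\frac{|y|}{4p}\Big).
$$

All three functions have bounded gradients and Hessians. A dot will denote the derivative along $F$.

*The third coordinate.* If $4p\le|y|\le1$, then (2) gives $\operatorname{sign}(y)v_3\le-3p+p/4+p\le-p$. If $|y|>1$, then $\operatorname{sign}(y)v_3\le-1/2$. Hence $\dot V_2\le0$, and $\dot V_2\le-1/4$ when $|y|\ge8p$.

*The lags.* We have $\dot e_i=q(v-\omega-e_i)-\dot\omega$ and $\|\dot\omega\|\le1/R\le qp$. So the derivative of $\|e_i\|$ is at most

$$
q\big(\|v-\omega\|+p-\|e_i\|\big).
$$

In particular, $\dot V_1$ is bounded above. If $|y|\le8p$, then (2) gives $\|v-\omega\|\le8p$. In that case $\dot V_1\le0$, and $\dot V_1\le-q/10$ if some $\|e_i\|\ge20p$.

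*The radius.* Always $\dot V_0\ge-1$. If $|y|\le8p$ and all $\|e_i\|\le20p$, then (2) and (3) give $\dot V_0\ge p\rho_1/4=8a$.

Now let $W=V_0-20MV_1-\Lambda V_2$. We claim that $\dot W\ge8a$ for large $\Lambda$. If $|y|\ge8p$, the last term dominates. If $|y|<8p$ and some $\|e_i\|\ge20p$, then $\dot W\ge-1+2Mq\ge1$. The radius estimate covers the remaining case.

Finally, the derivative of $\|z_i\|^2$ is $2\langle z_i,v\rangle-2q\|z_i\|^2\le1/q-q\|z_i\|^2$, and $q\ge1/M$. Therefore $V=W-4aM^{-2}\|z\|^2$ has all the stated properties, with $\lambda=4a/M^3$. ∎

#### 5.2.2 Divergence for a Strongly Convex Objective

**Theorem 5.1 (Divergence on realizable least squares).** *Run (S) on the instance above. For every $H\ge1$ and $\sigma\ge0$ there is $\eta_0>0$ such that the following holds for all $0<\eta\le\eta_0$, $C>0$ and $1\le K\le M$. Let*

$$
\mathcal E=\Big\{\liminf_{t\to\infty}\frac{\|u^t-u^*\|}{t}\ge a\,\eta HC\Big\},
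$$

*where $a>0$ is the absolute constant of Lemma 5.2.*

1. *If $\sigma>0$, then $\mathbb P(\mathcal E)=1$ from every initial point, including the minimizer.*
2. *If $\sigma=0$, then for each $\varepsilon>0$ there is a nonempty open set of initial points from which $\mathbb P(\mathcal E)\ge1-\varepsilon$.*

*Proof.* Take $C=1$ and $\eta\le1$. There are finitely many values of $K$, so we may fix one.

*Step 1: one round.* In this step, implied constants depend on the instance, $H$ and $\sigma$, but not on $\eta$ or the state. Draw noise for all clients, sampled or not, and let $\Xi$ be $H$ plus the sum of the norms of the round's noise vectors. It is independent of the past and has finite moments of all orders.

During the round, each $u_i$ moves by at most $\eta\Xi$. Each $B_k^{-1/2}w_i$ moves by at most $\eta H(\|z_i\|+\eta\Xi)$. Gradients and clipped gradients are Lipschitz, so the next state $X^+$ satisfies

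$$
\|X^+-X\|=O\big(\eta(\Xi+\|z\|)\big),\qquad
\mathbb E[X^+-X\mid X]=\eta HF(X)+O\big(\eta^2(1+\|z\|)\big). \tag{4}
$$

By Taylor's formula, the expected change of $V$ is $\eta H\langle\nabla V,F\rangle+O(\eta^2(1+\|z\|^2))$. For small $\eta_0$, Lemma 5.2 gives

$$
\mathbb E[V(X^+)-V(X)\mid X]\ge2a\eta H\qquad\text{if }\|x\|\ge R. \tag{5}
$$

The anchors contribute $-\frac34\eta H\operatorname{clip}(y)+O(\eta^2)$ to the expected change of $y$. The other clients contribute at most $\eta H/4$ in absolute value. Decreasing $\eta_0$ if necessary, we get, at every state,

$$
\mathbb E[(y^+)^2\mid X]\le y^2-\tfrac12\eta H|y|+O(1). \tag{6}
$$

A sampled client's vector $B_k^{-1/2}w_i$ becomes a convex combination of its old value, with weight $(1-\eta)^H$, and the local iterates. Hence

$$
\|z_i^+\|\le(1-\eta\mathbf 1\{i\in I_t\})\|z_i\|+2\eta\Xi. \tag{7}
$$

From now on $\eta$ is fixed, and constants may depend on it. Minkowski's inequality applied to (7) gives some $\vartheta<1$ with

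$$
(\mathbb E\|z_i^t\|^4)^{1/4}\le\vartheta^t\|z_i^0\|+O(1). \tag{8}
$$

*Step 2: escape from far away.* Consider the open set

$$
\mathcal U_m=\{\|x\|>m,\ |y|<\sqrt m,\ \|z\|<m^2\}.
$$

We show that $\mathbb P(\mathcal E)\to1$ as $m\to\infty$, uniformly over starts in $\mathcal U_m$.

Let $t_0=\lceil\sqrt m\rceil$. By (8), $\mathbb E\|z^t\|^4=O(1)$ for all $t\ge t_0$, uniformly in $m$. Also $\mathbb E\|u^{t_0}-u^0\|=O(\sqrt m)$. So $V(X^{t_0})\ge m/2$ with probability tending to one.

Let $N_j$ be the martingale part of $V(X^{t_0+j})-V(X^{t_0})$. By (4), one round changes $V$ by $O((\Xi+\|z\|)^2)$. The increments of $N$ therefore have uniformly bounded second moments. The Hájek–Rényi–Chow inequality [13] states that, for positive nondecreasing $b_j$,

$$
\mathbb P(\exists j:\ |N_j|\ge b_j)\le\sum_{j\ge1}\mathbb E(N_j-N_{j-1})^2/b_j^2.
$$

With $b_j=m/4+a\eta Hj$, the right side is $O(1/m)$.

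Suppose that $m/4>R$, that $V(X^{t_0})\ge m/2$, and that $|N_j|<b_j$ for all $j$. Induction using (5) gives

$$
\|x^{t_0+j}\|\ge V(X^{t_0+j})\ge m/4+a\eta Hj\qquad\text{for all }j\ge0.
$$

So $\mathcal E$ occurs. This proves the claim, and with it part 2.

*Step 3: every initial point.* Let $\sigma>0$, fix $D>0$, and consider any state with $|y|+\|z\|\le D$. Choose a planar unit vector $e$ with $\langle e,x\rangle\ge0$.

Consider the event that every noise vector of the next round is within distance $1$ of $-2me/(\eta H)$. Its probability is positive and does not depend on the state. On this event, $\|u^+-u-2me\|\le2\eta H$, and (7) gives $\|z^+\|=O(D+m)$. For large $m$ the next state thus lies in $\mathcal U_m$. By Step 2,

$$
\inf\{\mathbb P_X(\mathcal E):\ |y|+\|z\|\le D\}>0\qquad\text{for every }D. \tag{9}
$$

Summing (6) shows that the time averages of $\mathbb E|y^t|$ are bounded. Together with (8) and Fatou's lemma, this gives $\liminf_t(|y^t|+\|z^t\|)<\infty$ almost surely. By (9), almost surely $\mathbb P_{X^t}(\mathcal E)$ does not tend to $0$.

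The event $\mathcal E$ is invariant under time shifts, so Lévy's zero–one law gives $\mathbb P_{X^t}(\mathcal E)\to\mathbf 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=1$. ∎

The speed in Theorem 5.1 is the largest possible up to the constant $a$, because clipping forces $\|u^t\|\le\eta HCt+o(t)$ almost surely on every problem. By strong convexity, the excess loss grows at least quadratically in $t$. The theorem does not bound the waiting time before an escape from the minimizer.

A separate head step size $r\eta$, for fixed $r>0$, does not help in the worst case. The losses $f_i(w_i/\sqrt r,u)$ then give the same shared iterates.

The convergence bounds of [1] concern unclipped updates, and they also assume global bounds on the shared gradient and on its diversity. Our instance does not satisfy these two assumptions, and no strongly convex objective satisfies the first. The diversity ratio $\sum_i\|\nabla_uf_i\|^2/\|\sum_i\nabla_uf_i\|^2$ is nevertheless eventually bounded along almost every divergent run. Indeed, (8) and the Borel–Cantelli lemma give $\|z^t\|=o(t)$, while the anchors' and drivers' gradients sum to a positive definite matrix times $u^t$.

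#### 5.2.3 A Tight Radius for Strongly Convex Clients

When each client is strongly convex, divergence gives way to a persistent error.

**Theorem 5.2 (Worst-case limiting error).** *Run (S) with $\sigma=0$, $K=M$, $H=1$ and $0<\eta\le1/L$. Let $\kappa=L/c$.*

1. *Under Assumptions 5.1 and 5.2, if every $f_i$ is jointly $c$-strongly convex, then from every initial point*
$$
\limsup_{t\to\infty}\|u^t-u^*\|\le\sqrt\kappa\,C/c.
$$
2. *There are absolute constants $M$, $\kappa_0$ and $b>0$ with the following property. For all $c,C>0$ and $L\ge\kappa_0c$, there are such an instance with $d=4$ and an initial point for which, at every $0<\eta\le1/L$,*
$$
\liminf_{t\to\infty}\|u^t-u^*\|\ge b\sqrt\kappa\,C/c.
$$

*Proof of part 1.* Fix a client and write $(h^t,g^t)$ for its gradient at $(w^t,u^t)$. Its parameters move by $-\eta(P+Q)$, where $P=(h^t,0)$ and $\|Q\|\le C$.

The gradient changes by $-\eta G(P+Q)$ for some symmetric $G$ with $cI\preceq G\preceq LI$. To see this, average the Hessian along the segment; if $f_i$ is not twice differentiable, mollify it and take a subsequential limit. Since $\eta G^2\preceq G$,

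$$
\begin{aligned}
\|h^{t+1}\|^2&\le\|P-\eta G(P+Q)\|^2\\
&\le\|P\|^2-\eta P^\top GP+\eta Q^\top GQ\\
&\le(1-\eta c)\|h^t\|^2+\eta LC^2.
\end{aligned}\tag{10}
$$

So $\limsup_t\|h^t\|\le\sqrt\kappa\,C$.

By (1) and strong convexity,

$$
2\langle g,u\rangle-\|g\|^2/L\ge c\|u\|^2+c\|w\|^2-2\langle h,w\rangle\ge c\|u\|^2-\|h\|^2/c.
$$

Therefore $\|u-\eta\gamma g\|^2\le\|u\|^2-\eta\gamma c(\|u\|^2-\|h\|^2/c^2)$.

Suppose all head gradients have norm at most $D$ from some time on, and let $\bar\gamma_t$ be the mean clipping factor. Averaging over clients gives, from that time on,

$$
\|u^{t+1}\|^2-D^2/c^2\le(1-\eta c\bar\gamma_t)\big(\|u^t\|^2-D^2/c^2\big). \tag{11}
$$

Thus $u^t$ is bounded. So are the heads, because $c\|w\|\le\|h\|+L\|u\|$. It follows that $\bar\gamma_t$ is bounded away from zero, and (11) gives $\limsup_t\|u^t\|\le D/c$. Now let $D\downarrow\sqrt\kappa\,C$. ∎

*Proof of part 2.* Replacing $f_i(\theta)$ by $cC^{-2}f_i(C\theta/c)$ reduces the problem to $c=C=1$, $L=\kappa$ and $\eta\le1/\kappa$.

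*The instance.* Take $A_k,B_k,\rho,n$ from Lemma 5.1 with $\varepsilon=1/100$, scaled so that $A_k,B_k\preceq I/4$. Fix an integer $m\ge50/\rho$ and set

$$
M=3mn+1,\qquad\nu=\rho mn/M,\qquad r=\nu/20,\qquad\beta=810/\nu.
$$

These constants, and the implied constants below, do not depend on $\kappa$ or $\eta$. We take $\kappa$ large; in particular $\eta\beta\le1$ and $\eta\le r$.

Write $u=(\xi,s)$ with $\xi=(x,y)\in\mathbb R^3$ and $s\in\mathbb R$. Let $\mathcal K$ be the convex cone $\{(x,s):s\ge\sqrt\kappa\|x\|\}$. Each loss is $\frac12(\|w_i\|^2+\|u\|^2)$ plus one of the following terms:

- $\frac\kappa2\xi^\top A_k\xi$, for $2m$ clients for each $k$;
- $\frac12\|\sqrt{\beta-1}\,w_i-(\kappa B_k)^{1/2}\xi\|^2$, for $m$ clients for each $k$;
- $\frac\kappa4\operatorname{dist}((x,s),\mathcal K)^2$, for one client.

Half the squared distance to a closed convex set is convex and $1$-smooth. So for large $\kappa$, all losses are $1$-strongly convex, $\kappa$-smooth and minimized at the origin.

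For the second group, define the lag $z=\xi-\sqrt{\beta-1}(\kappa B_k)^{-1/2}w_i$. Writing $\xi^+=\xi+\eta v$, the head update becomes

$$
z^+=(1-\eta\beta)z+\eta(v+\xi). \tag{12}
$$

Lags that start equal therefore stay equal.

Put $\Omega(x)=x-2\nu J\hat x$, and start at $x=(r,0)$, $y=s=0$ and $z=\Omega(x)/\beta$. The initial head gradients are $O(\sqrt\kappa)$. By (10) and (11), $\|u^t\|=O(\sqrt\kappa)$ for all $t$.

*The rotation persists.* We show by induction that $y=0$, that $z$ is planar, and that

$$
\|x\|\ge r,\qquad\|e\|\le1.2\nu,\quad\text{where }e=\beta z-\Omega(x). \tag{13}
$$

Assume these hold at the current step. The reflection symmetry in Lemma 5.1 makes $v$ planar, which preserves the first two properties.

By (13), $\langle\beta z,-J\hat x\rangle\ge0.8\nu$, so $\|z\|\ge0.8\nu/\beta$. The shared gradients of the first two groups are $(\kappa A_kx,0)+u$ and $(\kappa B_kz,0)+u$. Their norms are at least $\ell\kappa$ for a constant $\ell>0$, so they are clipped. The term $u$ changes their directions by $O(\kappa^{-1/2})$. Consequently,

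$$
v=-2\nu J\hat x+\nu J\hat z+\epsilon,\qquad
\|\epsilon\|\le\frac{3\nu}{100}+\frac1M+O(\kappa^{-1/2})\le\frac\nu{10}. \tag{14}
$$

If $\|x\|\ge2r$, then $\|x^+\|\ge2r-\eta\ge r$. Otherwise $\|\beta z\|\le3.3\nu$, and

$$
\langle J\hat z,\hat x\rangle=\langle\hat z,-J\hat x\rangle\ge0.8/3.3>1/10.
$$

Then (14) gives $\langle v,\hat x\rangle>0$, so $\|x^+\|\ge\|x\|\ge r$.

Next, $\|\Omega(x^+)-\Omega(x)\|\le\eta(1+4\nu/r)=\eta\beta\nu/10$. By (12) and (14),

$$
e^+=(1-\eta\beta)e+\eta\beta(\nu J\hat z+\epsilon)+\Omega(x)-\Omega(x^+).
$$

Hence $\|e^+\|\le1.2\nu$, which completes the induction.

*The last coordinate is pushed far out.* Set $b=\min\{r/32,\ \ell/(16M)\}$ and suppose $0\le s\le2b\sqrt\kappa$. The last client's gradient in $(x,s)$ is

$$
\big(x+\mu\hat x,\ s-\mu/\sqrt\kappa\big),\qquad
\mu=\frac\kappa2\cdot\frac{\|x\|-s/\sqrt\kappa}{1+1/\kappa}\ge\frac{\kappa\|x\|}8.
$$

Its norm lies between $1$ and $2\mu$, and $s\le\mu/(2\sqrt\kappa)$. This client therefore increases $s$ by at least $\eta/(4M\sqrt\kappa)$. The others together decrease it by at most $\eta s/(\ell\kappa)\le\eta/(8M\sqrt\kappa)$.

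Thus $s$ rises by at least a fixed positive amount whenever it lies in $[0,2b\sqrt\kappa]$. It never changes by more than $\eta$ in one step. Hence $\liminf_ts^t\ge2b\sqrt\kappa-\eta\ge b\sqrt\kappa$. ∎

Theorem 5.2 identifies the source of the error. A shared parameter moving at speed $C$ can sustain head gradients of size $\sqrt\kappa\,C$, and these can hold it at distance $\sqrt\kappa\,C/c$ from the optimum.

#### 5.2.4 Convergence under Joint Clipping

**Theorem 5.3 (Joint clipping).** *Under Assumptions 5.1 and 5.2, run (J) with $0<\eta\le1/L$ and any $K,H,C,\sigma$. Put $\Delta_i^t=f_i(w_i^t,u^t)-f_i^*$ and $\Psi_t=\|u^t-u^*\|^2+\frac1K\sum_i\|w_i^t-w_i^*\|^2$. Then*

$$
\frac1{TM}\sum_{t<T}\sum_i\mathbb E\min\Big\{\Delta_i^t,\ C\sqrt{\Delta_i^t/(2L)}\Big\}
\le\frac{\Psi_0}{2\eta T}+2\eta Hd\sigma^2C^2.
$$

*If $\sigma=0$, every $\Delta_i^t$ tends to zero almost surely.*

*Proof.* Apart from the noise, a local step is a gradient step on $f_i$ with step size $\eta\gamma\le1/L$. By (1), it decreases $\|(w_i,u_i)\|^2$ by at least $2\eta\gamma(f_i-f_i^*)$. The noise adds $4\eta^2d\sigma^2C^2$ in expectation.

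Keep only the decrease from each client's first local step, and use $\|u^{t+1}\|^2\le\frac1K\sum_{i\in I_t}\|u_i\|^2$. With $\gamma_i^t$ the clipping factor at $(w_i^t,u^t)$, this gives

$$
\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t-\frac{2\eta}M\sum_i\mathbb E[\gamma_i^t\Delta_i^t]+4H\eta^2d\sigma^2C^2.
$$

Smoothness gives $\|\nabla f_i\|^2\le2L\Delta_i^t$, so $\gamma_i^t\Delta_i^t$ is at least the minimum in the statement. Summing over $t$ proves the bound. When $\sigma=0$, the infinite sum of these minima has finite expectation, so its terms tend to zero almost surely. ∎

Rules (S) and (J) coincide when there are no heads, and also when nothing is clipped. The failures in Theorems 5.1 and 5.2 therefore come from scaling one block of a client's gradient without scaling the other.

## 6 Conclusion

Smoothness, convexity of every client, strong convexity of the objective and a common minimizer do not suffice for DPFedMTL to converge once its clipping is active. Strong convexity of every client bounds the error. In the noiseless setting with full participation and one local step, the best possible radius is of order $\sqrt\kappa\,C/c$ for large $\kappa$. Joint clipping avoids both problems and uses only a number that the client has already computed.

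Our examples are worst-case constructions, with very large constant numbers of clients and condition numbers, and we report no experiments. The smallest condition number at which shared-only clipping can diverge remains open.
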